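\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\T}{^{\rm T}}
\newcommand{\R}{{\bf R}}
\newcommand{\F}{{\bf F}}
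\newcommand{\ran}{{\cal R}}
\newcommand{\V}{{\cal V}}
\newcommand{\Erel}{E_{\rm rel}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-case attainable accuracy of NR-SSOR right preconditioned RRGMRES for least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In exact arithmetic, RRGMRES applied to $AB\bz=\bb$, with $B=CA\T$ and $C$ symmetric positive definite, yields a least squares solution $\bx=B\bz$ for any $A$ and $\bb$. Sugihara and Hayami took $B$ to be $\ell$ sweeps of NR-SSOR and tested experimentally how far $\|A\T(\bb-A\bx)\|_2$ can be reduced. We study the worst case, for zero initial iterate and no restarts, with no restriction on the condition number.

Let $u$ be the unit roundoff and $r$ the rank of $A$. For fixed $\ell$ and each relaxation parameter, we construct real systems for which merely rounding $\bz$ before applying $B$ keeps the relative residual of the normal equations above a constant times $\min\{(ru)^{1/3},u^{1/5}\}$ at every step. Conversely, every run with normwise backward errors at most $\varepsilon$ reaches $\|A\T(\bb-A\bx)\|_2\le 20\chi\min\{(r\varepsilon)^{1/3},\varepsilon^{1/5}\}\|A\|_2\|\bb\|_2$, where $\chi$ compares $AA\T$ with $AB$ and is at most $4$ in our examples. Hence both exponents are sharp in this error model. We also give one $3\times3$ system on which, with $B$ applied exactly and $\ell$ bounded, no floating-point vector $\bz$ gets below order $u^{1/3}$ for any relaxation parameter.
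\end{abstract}

{\bf Key words.}
RRGMRES; Right preconditioning; NR-SSOR; Least squares problems; Attainable accuracy; Rounding errors; Lower bounds

\section{Introduction}\label{intro}

Consider the least squares problem
\begin{equation}\label{ls}
\min_{\bx\in\R^n}\|\bb-A\bx\|,
\end{equation}
where $A\in\R^{m\times n}$ has rank $r\ge1$, $\bb\ne\bzero$, and $\|\cdot\|$ is the 2-norm. Following Hayami, Yin and Ito \cite{HYI}, one may substitute $\bx=B\bz$, where $B=CA\T$ and $C$ is symmetric positive definite (SPD). The matrix
\[
K=AB=ACA\T
\]
is then symmetric positive semidefinite and has the same range as $A$. Sugihara and Hayami \cite{SH} solve $\min\|\bb-K\bz\|$ by the range restricted GMRES (RRGMRES) method of \cite{CLR}. With zero initial iterate and without restarts, which we assume throughout, the method reads as follows.

\medskip
\noindent{\bf Algorithm 1: AB-RRGMRES}

\smallskip
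\noindent Set $\bz_0=\bzero$, $\bx_0=\bzero$, $\beta=\|K\bb\|$ and $\bv_1=K\bb/\beta$.\\
For $k=1,2,\ldots$, up to the step at which the Arnoldi process ends:\\
\hspace*{5mm}Extend the Arnoldi relation to $KV_k=V_{k+1}H_{k+1,k}$.\\
\hspace*{5mm}Find $\by_k$ minimizing $\|V_{k+1}\T\bb-H_{k+1,k}\by\|$.\\
\hspace*{5mm}Set $\bz_k=V_k\by_k$ and $\bx_k=B\bz_k$.
\medskip

Thus $\bz_k$ minimizes $\|\bb-K\bz\|$ over ${\rm span}\{K\bb,\ldots,K^k\bb\}$. In \cite{SH}, $B$ consists of $\ell$ NR-SSOR inner iterations with relaxation parameter $\omega\in(0,2)$. We measure accuracy by
\[
E(\bx)=\frac{\|A\T(\bb-A\bx)\|}{\|A\|\,\|\bb\|},\qquad
\Erel(\bx)=\frac{\|A\T(\bb-A\bx)\|}{\|A\T\bb\|}\ \ge E(\bx).
\]
A main aim of the experiments in \cite{SH} is to find $\min_k\Erel(\bx_k)$. After tuning $\omega$ and $\ell\le10$, the values reported for the rectangular test problems lie between about $2\times10^{-15}$ and $6\times10^{-8}$. This raises the question of what accuracy can be guaranteed.

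In this paper, we answer the question when the condition number $\kappa(A)$ is unrestricted. Let $u$ be the unit roundoff, and put
\[
\Phi(r,u)=\min\{(ru)^{1/3},\,u^{1/5}\}.
\]
\begin{itemize}
\item The substitution $\bx=B\bz$ alone limits the accuracy to order $u^{1/3}$. For bounded $\ell$, one $3\times3$ system shows this for all $\omega$ and all floating-point $\bz$, with $B$ applied exactly (Theorem \ref{cube}). No choice of outer solver avoids it.
\item The vectors $\bz_k$ chosen by RRGMRES can do worse. For fixed $\ell$ and each $\omega$, there are real systems of order at most $r$ on which rounding the exact $\bz_k$ leaves $E$ at least of order $\Phi(r,u)$ for every $k$ (Theorem \ref{fifth}). The level $u^{1/5}$ occurs with $\kappa(A)=O(u^{-2/5})$, so that $u\kappa(A)^2\to0$ as $u\to0$.
\item Every run with normwise backward errors at most $\varepsilon$ contains an iterate with $E\le20\chi\Phi(r,\varepsilon)$ (Theorem \ref{upper}). The problem may be rank-deficient and inconsistent. The constant $\chi$ is defined in (\ref{chi}); it equals $1$ for $B=A\T$ and is at most $4$ in our examples.
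\end{itemize}
Consequently, in this error model, $\Phi$ is the exact worst-case order for fixed $\ell$ and $\chi\le4$ (Corollary \ref{sharp}).

The exponent $1/5$ arises as follows. RRGMRES can keep $E$ at order $N^{-1/2}$ or above for $N$ steps, and then jump to a solution $\bz$ of relative size $N^2$. Rounding this solution costs $uN^2$. The two quantities agree when $N=u^{-2/5}$.

Section \ref{review} discusses earlier work, and section \ref{nrssor} collects properties of NR-SSOR. The two lower bounds are proved in sections \ref{seccube} and \ref{secfifth}, and the upper bound in section \ref{secupper}. Section \ref{concl} states the limits of the results. Appendix \ref{app} contains the convergence theory needed for the upper bound.

\section{Earlier work on the accuracy of GMRES and RRGMRES}\label{review}

Brown and Walker \cite{BW} showed that the projected problem of GMRES becomes ill-conditioned as an inconsistent range-symmetric system is solved. For RRGMRES on such a system, the singular values of $H_{k+1,k}$ are at least the smallest nonzero singular value of the coefficient matrix; see Morikuni and Rozlo\v{z}n\'{\i}k \cite{MR} and \cite[Appendix B]{SH}. This exact-arithmetic bound is the reason given in \cite{SH} for preferring RRGMRES. It gives no control when $K$ has tiny nonzero eigenvalues. Other remedies change the way in which the projected problem is solved \cite{LHMY,SH0}. They also end by forming $B\bz$, so Theorem \ref{cube} concerns them as well.

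It is well known that recovering $\bx$ from a much larger auxiliary vector can spoil the residual. See \cite{DH} for $\bx=A\T\bz$, and \cite{ADGP,CD} for right preconditioned and flexible GMRES. These analyses assume full rank, and their upper bounds involve the conditioning of the matrix or the preconditioner. Rates free of the condition number were obtained in \cite{DNR} for the backward error of linear system solvers, in exact arithmetic. We know of no earlier sharp bound, uniform in $\kappa(A)$, on the attainable accuracy of Algorithm 1.

Our proofs borrow two ideas. First, a second-difference matrix with a Krylov sequence starting at one end is the standard hard instance for gradient methods \cite{Nes}. The slow decay of $E$ that we obtain from it is analogous to the gap between Galerkin and minimal residual methods \cite{CG}, which can be as large as $\sqrt{k+1}$ \cite{CM}. Second, the sum of the reciprocal Ritz values serves as a regularization parameter in the work of Nemirovskii \cite{Nem} and Hanke \cite{Ha}. The latter treats symmetric RRGMRES under the name MR-II. Lemma \ref{trace} bounds the increments of this sum when the starting vector is inexact.

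\section{Floating-point numbers and the NR-SSOR preconditioner}\label{nrssor}

Let $\F$ be a binary floating-point system with unbounded exponent range and unit roundoff $u\le1/8$. Let $\fl$ denote entrywise rounding to nearest. We use three standard facts:
\begin{itemize}
\item $\|\fl(\bz)-\bz\|\le u\|\bz\|$;
\item distinct $x,y\in\F$ satisfy $|x-y|\ge u\max\{|x|,|y|\}$;
\item every $x\in\F$ with $x\ge1$ is an integer multiple of $2u$.
\end{itemize}

We write $X\preceq Y$ if $Y-X$ is positive semidefinite. For any SPD $C$, let $\chi$ be the smallest positive number such that
\begin{equation}\label{chi}
\frac{AA\T}{\|A\|^2}\preceq\chi^2\frac{K}{\|K\|}.
\end{equation}
Then $1\le\chi<\infty$, and $\chi=1$ for $C=I$.

For NR-SSOR, $A$ must have no zero columns. Let $\hat A=[\hat\ba_1,\ldots,\hat\ba_n]$ be $A$ with its columns normalized, and write $\hat A\T\hat A=L+I+L\T$ with $L$ strictly lower triangular. Put
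\[
\gamma_1=\omega(2-\omega),\qquad \gamma=1-(1-\omega)^{2\ell}\ge\gamma_1,\qquad
M=\gamma_1^{-1}(I+\omega L)(I+\omega L)\T .
\]
The preconditioner of \cite[section 5]{SH} (see also \cite{MH}) gives
\[
K=I-(I-K_1)^\ell,\qquad K_1=\hat AM^{-1}\hat A\T,
\]
and its matrix $C$ is SPD \cite{Mo,SH}. Note that $C$ depends on $A$ only through $A\T A$. Relaxing column $j$ multiplies the residual by $I-\omega\hat\ba_j\hat\ba_j\T$. Therefore
\[
I-K_1=Z\T Z,\qquad Z=(I-\omega\hat\ba_n\hat\ba_n\T)\cdots(I-\omega\hat\ba_1\hat\ba_1\T),
\]
and the eigenvalues of $K_1$ lie in $[0,1]$. On this interval, $1-(1-\lambda)^\ell$ is increasing, concave, and between $\lambda$ and $\ell\lambda$. Hence
\begin{equation}\label{concave}
K_1\preceq K\preceq\ell K_1,\qquad K_1/\|K_1\|\preceq K/\|K\|.
\end{equation}

\begin{definition}
$A$ is \emph{paired} if each column is orthogonal to all the other columns, with at most one exception.
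\end{definition}

\begin{lemma}\label{paired}
The following hold for NR-SSOR with $0<\omega<2$ and $\ell\ge1$.
\begin{enumerate}
\item[(a)] $\chi\le(1+\omega\|L\|)/\sqrt{\gamma_1}$.
\item[(b)] If a column $\ba$ is orthogonal to all the others, then $K\ba=\gamma\ba$.
\item[(c)] If $A$ is paired, then $\|\hat A\|\le\sqrt2$, $\|K\|\le2\gamma$, $\chi\le4$, and
\begin{equation}\label{equiv}
\tfrac16\gamma_1\hat A\hat A\T\preceq K\preceq6\ell\gamma_1\hat A\hat A\T .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
No column of $A$ is longer than $\|A\|$, so $AA\T/\|A\|^2\preceq\hat A\hat A\T\preceq\|M\|K_1$. By (\ref{concave}), $\chi^2\le\|M\|\,\|K_1\|$, which gives (a). In (b), we have $Z\T Z\ba=(1-\omega)^2\ba$.

Let $A$ be paired. After a symmetric permutation, $\hat A\T\hat A$ and $I+\omega L$ are block diagonal with blocks of order at most $2$. Thus $\|\hat A\|^2\le2$. A unit lower triangular $2\times2$ matrix whose off-diagonal entry has modulus at most $2$ has norm at most $1+\sqrt2<\sqrt6$, and so does its inverse. Hence the eigenvalues of $\gamma_1M$ lie in $[1/6,6]$, and (\ref{equiv}) follows from (\ref{concave}).

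The spans of the pairs and of the single columns are mutually orthogonal. On each of them, at most two factors of $Z$ differ from the identity. Hence $Z\T Z\succeq(1-\omega)^4I$, and $\|K\|\le1-(1-\gamma)^2\le2\gamma$. In particular $\|K_1\|\le2\gamma_1$, so $\chi^2\le12$.
\end{proof}

\section{A lower bound for arbitrary outer solvers}\label{seccube}

Let $\ell_0\ge1$ and $0<\sigma\le\frac14(u/\ell_0)^{1/3}$, and consider
\begin{equation}\label{three}
A=[\ba_1,\ba_2,\ba_3]=\begin{bmatrix}1&\sigma&0\\-1&\sigma&0\\0&1&1\end{bmatrix},\qquad
\bb=\begin{bmatrix}1+\sigma\\1-\sigma\\0\end{bmatrix}.
\end{equation}
The solution is $(\sigma,1/\sigma,-1/\sigma)\T$. If $\sigma\ge2u$ is a power of $2$, the data and the solution are all exactly representable in $\F$.

\begin{theorem}\label{cube}
For (\ref{three}), let $B$ be the NR-SSOR preconditioner with any $\omega\in(0,2)$, any $\ell\le\ell_0$ and any order of the columns, or let $B=A\T$ or $B=\{\diag(A\T A)\}^{-1}A\T$. Then every $\bz\in\F^3$ satisfies
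\[
\|A\T(\bb-AB\bz)\|\ge\sigma/2,\qquad E(B\bz)\ge\sigma/5,\qquad \Erel(B\bz)\ge1/6 .
\]
\end{theorem}

\begin{proof}
We have $\sigma\le1/8$, $\|A\|\,\|\bb\|\le2+2\sigma^2$ and $A\T\bb=(2\sigma,2\sigma,0)\T$. So the first inequality implies the other two.

Let $\bff=(1,1,0)\T/\sqrt2$. By Lemma \ref{paired}, $K\ba_1=\gamma\ba_1$, so the plane spanned by $\bff$ and $\ba_3$ is invariant under $K$. Let $[k_{ij}]$ be the SPD matrix of $K$ in the orthonormal basis $\bff,\ba_3$. By (\ref{equiv}),
\[
k_{11}\le12\ell\gamma_1\sigma^2,\qquad k_{22}\ge\gamma_1/6 .
\]
These facts also hold for $B=A\T$ with $\ell=\gamma_1=1$ and $\gamma=2$, and for diagonal scaling with $\ell=\gamma_1=\gamma=1$.

Suppose that $\br=\bb-K\bz$ has $\|A\T\br\|<\sigma/2$. Since $\ba_2-\ba_3=\sqrt2\sigma\bff$, we get $|\bff\T\br|<1/2$. Thus $c_1=\bff\T K\bz$ and $c_2=\ba_3\T K\bz$ satisfy $c_1>0.9$ and $|c_2|<\sigma/2$. Moreover,
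\[
|k_{12}c_2|/k_{22}\le(k_{11}/k_{22})^{1/2}|c_2|\le(18\ell\sigma^4)^{1/2}<0.1 .
\]
Cramer's rule now gives
\[
\bff\T\bz=\frac{k_{22}c_1-k_{12}c_2}{k_{11}k_{22}-k_{12}^2}\ge\frac{0.8}{k_{11}}\ge\frac1{15\ell\gamma\sigma^2}.
\]
Hence $\max\{|z_1|,|z_2|\}\ge1/(22\ell\gamma\sigma^2)$. As $z_1,z_2\in\F$, either $z_1=z_2$ or
\[
\gamma|z_1-z_2|\ge u/(22\ell\sigma^2)>2.9\sigma .
\]
In both cases $|\ba_1\T\br|=|2\sigma-\gamma(z_1-z_2)|>0.9\sigma$, a contradiction.
\end{proof}

In double precision, take $\sigma=2^{-21}$, so that $\kappa(A)\approx3\times10^6$. Then $\Erel(B\bz)\ge1/6$ for all $\omega$, all $\ell\le16$ and all $\bz\in\F^3$. This covers every parameter value tried in \cite{SH}.

One may append the diagonal block $\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$ to $A$ and the entries $1,1$ to $\bb$. The system becomes singular, inconsistent and not range-symmetric, with $\|A\T\bb\|\ge\sqrt2$. Since $K$ is block diagonal, the bound $\sigma/2$ remains valid.

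For arbitrary $\bz$, the exponent $1/3$ cannot be lowered, as Tikhonov regularization shows.

\begin{lemma}\label{tik}
For all $A$, $\bb$ and SPD $C$, there are $\bx\in\F^n$ and $\bz\in\F^m$ with $E(\bx)\le u^{1/2}$ and $E(B\bz)\le(1+\chi/2)u^{1/3}$.
\end{lemma}

\begin{proof}
The vector $\bx'=(A\T A+u\|A\|^2I)^{-1}A\T\bb$ has norm at most $\|\bb\|/(2\sqrt u\|A\|)$, and $A\T(\bb-A\bx')=u\|A\|^2\bx'$. Rounding changes this residual by at most $u\|A\|^2\|\bx'\|$. So we may take $\bx=\fl(\bx')$.

Let $\mu=u^{2/3}$, $\bz'=(K+\mu\|K\|I)^{-1}\bb$ and $\br=\bb-K\bz'$. Then $\br\T K\br\le\mu\|K\|\,\|\bb\|^2/4$, so $E(B\bz')\le\chi\sqrt\mu/2$ by (\ref{chi}). Rounding $\bz'$ adds at most $u/\mu$ to $E$.
\end{proof}

\section{A lower bound for NR-SSOR right preconditioned RRGMRES}\label{secfifth}

In this section, $\bz_k$ denotes the exact iterate of Algorithm 1 with NR-SSOR.

\subsection{Systems with a long plateau}

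\begin{lemma}\label{plateau}
Let $0<\omega<2$ and $0<\xi\le1$, and let $\ell,N\ge1$ be integers. There are a nonsingular paired matrix $A$ of order $2N+3$ with unit columns, and a vector $\bb$, with the following properties. The last column of $A$ is orthogonal to $\bb$ and to the other columns. Algorithm 1 ends at step $N+1$ with $K\bz_{N+1}=\bb$, and
\begin{gather}
\|A\T\bb\|\ge\frac{\|\bb\|}{\sqrt{32\ell}},\qquad
\|A\T(\bb-K\bz_k)\|\ge\frac{\|\bb\|}{80}\sqrt{\frac{\xi}{\ell N}}\quad(0\le k\le N),\label{plat}\\
\|\bz_k\|\le\frac{4N^2}{\gamma\xi}\|\bb\|\quad(0\le k\le N+1),\qquad
\|\bz_{N+1}\|\ge\frac{N^2}{8\gamma\xi}\|\bb\|.\label{size}
\end{gather}
\end{lemma}

\begin{proof}
\emph{A tridiagonal model.} Index the vectors of $\R^{N+1}$ by $0,\ldots,N$, and read their entry $N+1$ as zero. Let $\nu=N^{-1/2}$, and define the unreduced symmetric tridiagonal matrix $J$ by
\begin{equation}\label{form}
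\brho\T J\brho=\rho_0^2/\xi+(\rho_1-\nu\rho_0)^2+\sum_{i=1}^N(\rho_{i+1}-\rho_i)^2 .
\end{equation}
From $(x-y)^2\le2x^2+2y^2$ we get $\|J\|\le4/\xi$. For $i\ge1$, the Cauchy--Schwarz inequality bounds $\rho_i^2$ by $N$ times the last sum in (\ref{form}). Hence $\|J^{-1}\|\le N^2$.

Let $h_0=(N+1)/\nu$ and $h_i=N+1-i$ for $i\ge1$. Then $(J\bh)_i=0$ for $i\ge1$, so $J\bh$ is a nonzero multiple of $\be_0$. Also,
\begin{equation}\label{hnorm}
\|\bh\|^2\le\tfrac43h_0^2=\tfrac43N(N+1)^2 .
\end{equation}

\emph{Realization by NR-SSOR.} Let $\alpha=\gamma\xi/4$. The eigenvalues of $\alpha J$ lie in $(0,\gamma]$. Consider the preconditioned matrix of
\[
A(\theta)=\begin{bmatrix}1&\cos\theta\\0&\sin\theta\end{bmatrix}.
\]
Its smaller eigenvalue is continuous in $\theta$, and equals $0$ at $\theta=0$ and $\gamma$ at $\theta=\pi/2$. Choose $\theta_0,\ldots,\theta_N\in(0,\pi/2]$ so that these smaller eigenvalues are the eigenvalues of $\alpha J$, and put
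\[
A=\diag(A(\theta_0),\ldots,A(\theta_N),1).
\]
Taking one eigenvector from each $2\times2$ block and changing the basis of their span, we obtain a matrix $W$ with orthonormal columns and zero last row such that $KW=\alpha WJ$. Let $\bb=W\bh$.

Now $\bz_k=W\by/\alpha$, where $\by$ minimizes $\|\bh-J\by\|$ over ${\rm span}\{\be_0,\ldots,\be_{k-1}\}$. In particular, the process ends at step $N+1$ with the solution. Write $\brho=\bh-J\by$, so that $\bb-K\bz_k=W\brho$. By (\ref{equiv}),
\begin{equation}\label{transfer}
\|A\T(\bb-K\bz_k)\|^2\ge\frac{\xi}{24\ell}\,\brho\T J\brho .
\end{equation}
For $k=0$, we have $\brho\T J\brho\ge h_0^2/\xi\ge3\|\bh\|^2/(4\xi)$. This proves the first part of (\ref{plat}), and also the second part for $k=0$.

\emph{The residuals for $1\le k\le N$.} We have $\rho_i=h_i$ for $i>k$, and the normal equations say that $(J\brho)_i=0$ for $i<k$. These equations determine $\rho_0,\ldots,\rho_k$ up to a common factor. With $\delta=\xi/N\le1$, they give $\rho_i=tg_i$ for $i\le k$, where
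\[
g_0=\nu\xi,\qquad g_i=i+\delta\quad(1\le i\le k),\qquad g_i=0\quad(i>k).
\]
Since $(J\bg)_i=0$ for $i<k$, we have $\bg\T(\bh-\brho)=0$, that is, $t=\bg\T\bh/\bg\T\bg$.

If $k=1$, then $g_0\le1\le g_1\le2$, and
\[
\rho_1-\nu\rho_0=t\ge\frac{Ng_1}{1+g_1^2}\ge\frac{N+1}5 .
\]
Let $k\ge2$ and $N'=N+1+\delta$. From $h_0=N'/\nu-g_0$ and $h_i=N'-g_i$ for $1\le i\le k$, we obtain
\[
t+1=N'\,\frac{\xi+\sum_{i=1}^kg_i}{\xi\delta+\sum_{i=1}^kg_i^2}.
\]
Therefore
\begin{align*}
\rho_k-\rho_{k+1}&=(t+1)g_k-N'+1
=1+N'\,\frac{\xi k+\sum_{i=1}^kg_i(k-i)}{\xi\delta+\sum_{i=1}^kg_i^2}\\
&\ge(N+1)\frac{\sum_{i=1}^ki(k-i)}{\sum_{i=1}^{k+1}i^2}
=\frac{(N+1)k(k-1)}{(k+2)(2k+3)}\ge\frac{N+1}{14}.
\end{align*}
In either case, a single term of (\ref{form}) gives $\brho\T J\brho\ge(N+1)^2/196$, which is at least $3\|\bh\|^2/(784N)$ by (\ref{hnorm}). Since $24\cdot784/3<80^2$, (\ref{transfer}) yields (\ref{plat}).

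\emph{The size of the iterates.} The vector $J\by$ is an orthogonal projection of $\bh$, so $\|\by\|\le N^2\|\bh\|$. This is the first part of (\ref{size}). For the second, let $q_i=i(N+1-i)/2$ for $0\le i\le N$. Then
\[
J\bq=(-\sqrt N/2,1,\ldots,1)\T,\qquad \bq\T\bh=N(N+1)^2(N+2)/24 .
\]
With (\ref{hnorm}), this gives
\[
\alpha\|\bz_{N+1}\|=\|J^{-1}\bh\|\ge\frac{\bq\T\bh}{\|J\bq\|}\ge\frac{(N+1)(N+2)}{24\sqrt{5/3}}\|\bh\|\ge\frac{N^2}{32}\|\bb\|.\qedhere
\]
\end{proof}

For $\xi=1$, the lemma gives $E(B\bz_k)\ge1/(114\sqrt{\ell N})$ for all $k\le N$. So even in exact arithmetic, reaching $E\le\eta$ can take of the order of $\eta^{-2}/\ell$ outer steps. In contrast, unpreconditioned LSMR \cite{FS} has $E\le1/(2k+1)$ after $k$ exact steps, by comparison with the Chebyshev polynomial of degree $2k+1$.

\subsection{Rounding the iterates}

\begin{theorem}\label{fifth}
Let $0<\omega<2$ and $\ell\ge1$, and let $N$ be an integer with $1\le N\le(\ell u^2)^{-1/5}/16$. There are a real nonsingular matrix $A$ of order $2N+3$ and a real vector $\bb$ with
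\begin{equation}\label{class}
\chi\le4,\qquad \|A\T\bb\|\ge\frac{\|A\|\,\|\bb\|}{8\sqrt\ell},
\end{equation}
for which Algorithm 1 with NR-SSOR ends at step $N+1$ and
\[
E\bigl(B\fl(\bz_k)\bigr)\ge\frac1{6000}\left(\frac{Nu}{\ell}\right)^{1/3}\qquad(0\le k\le N+1).
\]
The same bound holds for $E(B\bz)$ whenever $\bz\in\F^{2N+3}$ and $\|\bz-\bz_{N+1}\|\le\|\bz_{N+1}\|/5$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{plateau} with $\xi=100(\ell u^2N^5)^{1/3}$, which is at most $1$ because $16^5>10^6$. Then (\ref{class}) follows from Lemma \ref{paired} and (\ref{plat}). Put
\[
\Psi=\frac{uN^2}{\xi}=\frac1{100}\left(\frac{Nu}\ell\right)^{1/3},
\qquad\text{so that}\qquad\sqrt{\frac{\xi}{\ell N}}=1000\Psi .
\]
Let $Q$ be orthogonal and $s>0$. Replacing $(A,\bb)$ by $(QA,sQ\bb)$ leaves $C$ unchanged and replaces $\bz_k$ by $sQ\bz_k$. It preserves (\ref{class}) and all conclusions of Lemma \ref{plateau}. We will choose $Q$ and $s$ below.

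Let $k\le N$. Whatever $Q$ and $s$ are, (\ref{size}) gives
\[
\|A\T K(\fl(\bz_k)-\bz_k)\|\le2\sqrt2\,\gamma u\|\bz_k\|\le12\Psi\|\bb\|.
\]
The second bound in (\ref{plat}) equals $12.5\Psi\|\bb\|$. Thus $\|A\T(\bb-K\fl(\bz_k))\|\ge\Psi\|\bb\|/2$.

Now let $\bz_*=\bz_{N+1}$, $n=2N+3$ and $\bc=A\T\bb/\|A\T\bb\|$, and define
\[
\bw(\theta)=KA(\be_n+\theta\bc)\qquad(0\le\theta\le1).
\]
The last column $\ba=A\be_n$ satisfies $K\ba=\gamma\ba$, $A\T\ba=\be_n$ and $\ba\T\bb=0$. Hence $\be_n\perp\bc$ and $\ba\perp KA\bc$. It follows that
\[
\gamma\le\|\bw(\theta)\|\le3\gamma,\qquad \bw(\theta)\T\bz_*=\theta\|A\T\bb\| .
\]
The cosine of the angle between $\bw(\theta)$ and $\bz_*$ is therefore $0$ at $\theta=0$. At $\theta=1$ it exceeds $u$, since $\|A\T\bb\|\ge12.5\Psi\|\bb\|$ and $3\gamma\|\bz_*\|\le12\Psi\|\bb\|/u$.

The cosine of the angle between
\[
\bw^\circ=(1,-1,0,\ldots,0)\T/\sqrt2\qquad\text{and}\qquad\bz^\circ=(\tfrac32+u,\tfrac32,0,\ldots,0)\T
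\]
lies in $(0,u)$. By continuity, the two angles agree for some $\theta$. We can thus choose $Q$ and $s$ so that, after the replacement, $\bz_*=\bz^\circ$ and $\bw(\theta)=\|\bw(\theta)\|\bw^\circ$.

Let $\bz\in\F^n$ with $\|\bz-\bz_*\|\le\|\bz_*\|/5$; this includes $\bz=\fl(\bz_*)$. Since $\|\bz_*\|<5/2$, we have $z_1,z_2\ge1$. So $z_1-z_2$ is an even multiple of $u$, and $|(\bw^\circ)\T(\bz_*-\bz)|\ge u/\sqrt2$. Using $\bb=K\bz_*$ and (\ref{size}),
\[
\|A\T(\bb-K\bz)\|\ge\frac{|\bw(\theta)\T(\bz_*-\bz)|}{\|\be_n+\theta\bc\|}
\ge\frac{\gamma u}2\ge\frac{\gamma u\|\bz_*\|}5\ge\frac{\Psi\|\bb\|}{40}.
\]
Since $\|A\|\le\sqrt2$ and $4000\sqrt2<6000$, the theorem follows.
\end{proof}

For fixed $\ell$ and the largest admissible $N$, the bound has order $u^{1/5}$, and $\xi$ is bounded away from zero. The smallest eigenvalue of $K$ is at least $\alpha/N^2$, so (\ref{equiv}) gives $\kappa(A)^2\le48\ell N^2/\xi$. Thus $\kappa(A)=O(u^{-2/5})$. Rounding the exact solution $\bx$ itself would give $E\le u\kappa(A)=O(u^{3/5})$.

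\section{A matching upper bound for arbitrary least squares problems}\label{secupper}

We now let $C$ be any SPD matrix, and allow errors in every part of Algorithm~1.

\begin{definition}\label{run}
A sequence $\bx_0=\bzero,\bx_1,\ldots,\bx_p$ is an \emph{$\varepsilon$-run} if there are $V_p=[\bv_1,\ldots,\bv_p]$ with orthonormal columns, an upper Hessenberg $H\in\R^{p\times p}$, a scalar $\beta$, and vectors $\by_k$ such that the following hold for $1\le k\le p$.
\begin{enumerate}
\item[(i)] $\|K\bb-\beta\bv_1\|\le\varepsilon\|K\|\,\|\bb\|$ and $\|KV_p-V_pH\|_F\le\varepsilon\|K\|$.
\item[(ii)] $\by_k$ minimizes $\|\bc_k-G_k\by\|$ for some $\bc_k$ and $G_k$ with $\|\bc_k-V_{k+1}\T\bb\|\le\varepsilon\|\bb\|$ and $\|G_k-H_{k+1,k}\|\le\varepsilon\|K\|$.
\item[(iii)] $\|A\bx_k-KV_k\by_k\|\le\varepsilon\|K\|\,\|\by_k\|$.
\end{enumerate}
Here $V_k$ and $H_{k+1,k}$ are leading submatrices, with $V_{p+1}=V_p$ and $H_{p+1,p}=H$.
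\end{definition}

These conditions are modeled on the analysis of Householder GMRES in \cite{DGRS}. The errors need not be symmetric or lie in $\ran(A)$. The sequence $B\fl(\bz_k)$ in Theorem \ref{fifth} is a $u$-run in which (i) and (ii) hold without error.

\begin{theorem}\label{upper}
Let $A$ have rank $r$, let $C$ be SPD, let $\varepsilon>0$, and suppose that $10\Phi(r,\varepsilon)\le\eta\le1$. Then every $\varepsilon$-run contains an iterate $\bx_k$ with
\[
k\le\min\{r,8\eta^{-2}\}\qquad\text{and}\qquad E(\bx_k)\le2\chi\eta .
\]
\end{theorem}

\begin{proof}
Scale so that $\|A\|=\|K\|=\|\bb\|=1$. Put $k_1=\min\{r,\lfloor8\eta^{-2}\rfloor\}$ and $\Lambda=2k_1/\eta^2$. Either of the inequalities $\eta\ge10(r\varepsilon)^{1/3}$ and $\eta\ge10\varepsilon^{1/5}$ implies $1000k_1\varepsilon\le\eta^3$. Hence
\begin{equation}\label{small}
\varepsilon\Lambda\le\eta/500 .
\end{equation}

\emph{A nearby symmetric process.} Complete $V_p$ to an orthogonal matrix $V$. By (i), the entries $(i,j)$ of $V\T KV$ with $j\le p$ and $i>\min\{j+1,p\}$ have Frobenius norm at most $\varepsilon$. Replace them and their mirror images by zero, transform back, and add $2\varepsilon I$. The resulting symmetric matrix $S$ satisfies
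\[
K+(2-\sqrt2)\varepsilon I\preceq S\preceq K+4\varepsilon I,\qquad \ran(SV_j)\subseteq\ran(V_{j+1})\quad(j\le p),
\]
and $\|\beta\bv_1-S\bb\|\le\varphi:=5\varepsilon$. This is the setting of Appendix \ref{app}, whose notation $\br_j$, $s_j$, $\tau_j$ we use. By (\ref{small}), $\varphi\Lambda\le\eta/100$ and $\varphi\le\eta^2/100$.

\emph{Choice of $k$.} By Lemma \ref{trace} and induction, if $k\le k_1+1$ and $s_j\ge\eta$ for all $j<k$, then
\begin{equation}\label{induct}
k\le p\qquad\text{and}\qquad\tau_k\le2k/\eta^2 .
\end{equation}
We claim that this cannot occur for $k=k_1+1$. If $k_1=\lfloor8\eta^{-2}\rfloor$, then $k_1\ge2\lceil3\eta^{-2}\rceil$, and Lemma \ref{decay} excludes it. If $k_1=r$, then $\ran(V_{r+1})$ contains a unit null vector $\bv$ of $K$. Since $\bv\T S\bv\le4\varepsilon$, we get $\tau_{r+1}\ge1/(4\varepsilon)>2\Lambda$, contrary to (\ref{induct}). Hence the first $k$ with $s_k<\eta$ satisfies $k\le\min\{k_1,p\}$ and $\tau_k\le\Lambda$.

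\emph{The computed residual.} If $k=0$, then $\bb-A\bx_k=\br_k$. Otherwise, let $\bar T=V_{k+1}\T SV_k$, so that $SV_k=V_{k+1}\bar T$. The smallest singular value of $\bar T$ is at least $1/\tau_k\ge1/\Lambda$. By (i) and (ii), $\|G_k-\bar T\|\le6\varepsilon$. In view of (\ref{small}), $G_k$ has full column rank and $\|\by_k\|\le2\Lambda$.

Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $\ran(\bar T)$ and $\ran(G_k)$. They have equal rank, so
\[
\|\Pi-\Pi'\|=\|(I-\Pi')\Pi\|=\|(I-\Pi')(\bar T-G_k)\bar T^\dagger\|\le6\varepsilon\Lambda .
\]
We have $\bb-\br_k=V_{k+1}\Pi V_{k+1}\T\bb$ and $G_k\by_k=\Pi'\bc_k$. Conditions (i)--(iii) also give $\|A\bx_k-V_{k+1}G_k\by_k\|\le3\varepsilon\|\by_k\|$. Therefore
\[
\|(\bb-A\bx_k)-\br_k\|\le6\varepsilon\Lambda+\varepsilon+6\varepsilon\Lambda\le\eta .
\]
Finally, (\ref{chi}) and $K\preceq S$ give $\|A\T\br_k\|\le\chi s_k<\chi\eta$. Since $\chi\ge1$, the proof is complete.
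\end{proof}

Taking $\eta=10\Phi(r,\varepsilon)$ gives $\min_kE(\bx_k)\le20\chi\Phi(r,\varepsilon)$. If this $\eta$ exceeds $1$, the same bound holds because $E(\bx_0)\le1$. For fixed $\ell$, the order $\eta^{-2}$ of the step count is sharp by Lemma \ref{plateau}. For the criterion used in \cite{SH}, we obtain the following.

\begin{corollary}\label{sharp}
Let $0<\omega<2$, $r\ge5$ and $\ell u^2\le2^{-20}$. Let $E_*$ be the supremum of $\min_k\Erel(\bx_k)$ over all $u$-runs of Algorithm 1 with NR-SSOR, on all problems (\ref{ls}) that have rank at most $r$, have no zero columns, and satisfy (\ref{class}). Then
\[
\frac{\ell^{-2/5}}{20000}\,\Phi(r,u)\le E_*\le640\,\ell^{1/2}\,\Phi(r,u).
\]
\end{corollary}

\begin{proof}
By (\ref{class}), $\chi\le4$ and $\Erel\le8\sqrt\ell\,E$, which gives the upper bound. For the lower bound, apply Theorem \ref{fifth} with
\[
N=\min\left\{\left\lfloor\frac{r-3}2\right\rfloor,\left\lfloor\frac{(\ell u^2)^{-1/5}}{16}\right\rfloor\right\}\ge\frac1{32}\min\{r,(\ell u^2)^{-1/5}\}.
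\]
Then $(Nu/\ell)^{1/3}\ge32^{-1/3}\ell^{-2/5}\Phi(r,u)$, and $6000\cdot32^{1/3}<20000$.
\end{proof}

\section{Concluding remarks}\label{concl}

Every least squares problem has a floating-point vector $\bx$ with $E(\bx)\le u^{1/2}$. For NR-SSOR with fixed $\ell$ and $\chi\le4$, requiring $\bx=B\bz$ with a floating-point $\bz$ raises the worst case to order $u^{1/3}$. Letting RRGMRES choose $\bz$ raises it to order $\min\{(ru)^{1/3},u^{1/5}\}$ in the model of Definition \ref{run}. No error analysis based on that model can guarantee a better order without further assumptions on the problem.

These results have the following limits. The systems in Theorem \ref{fifth} have real entries that depend on $\omega$, $\ell$ and $u$. That theorem describes the run in which only $\bz_k$ is rounded, and not the output of a particular code. For an actual code, $\varepsilon$ will exceed $u$ by a factor depending on the dimensions and on how accurately $B$ is applied; we have not estimated this factor. The constants are not optimized, and we do not claim that the dependence on $\ell$ is sharp. Finally, restarts and iterative refinement that accumulate corrections in $\bx$ are not covered by the lower bounds.

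\begin{appendices}
\section{Convergence theory of RRGMRES with an inexact starting vector}\label{app}

Let $S$ be SPD with $\|S\|\le2$, and let $\|\bb\|=1$. Let $\bv_1,\ldots,\bv_p$ be orthonormal, and write $\V_j=\ran(V_j)$, with $\V_0=\{\bzero\}$ and $\V_{p+1}=\V_p$. Assume that
\[
S\V_j\subseteq\V_{j+1}\quad(j\le p),\qquad \beta\bv_1=S\bb+\bff,\qquad\|\bff\|\le\varphi .
\]
For $0\le j\le p$, let $P_j$ be the orthogonal projector onto $(S\V_j)^\perp$, and put
\[
\br_j=P_j\bb,\qquad s_j=(\br_j\T S\br_j)^{1/2},\qquad T_j=V_j\T SV_j,\qquad\tau_j=\tr T_j^{-1},
\]
with $\tau_0=0$. The first lemma shows that a very small Ritz value cannot appear while $s_j$ is still large.

\begin{lemma}\label{trace}
Let $0<\eta\le1$, $\Lambda\ge\eta^{-2}$ and $\varphi\Lambda\le\eta/100$. If $s_j\ge\eta$ and $\tau_j\le\Lambda$, then $j<p$ and $\tau_{j+1}\le\tau_j+2/\eta^2$.
\end{lemma}

\begin{proof}
We drop the index $j$ from $P_j$, $\br_j$, $V_j$, $T_j$ and $\tau_j$. For $j=0$, the terms containing $T$ are absent. Let $R=PSP$ and $\|\bx\|_R=(\bx\T R\bx)^{1/2}\le\sqrt2\|\bx\|$. Then $\|\br\|_R=s_j$.

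The vector $\bd=\beta P\bv_1$ lies in $\V_{j+1}$ and is $S$-orthogonal to $\V_j$. If $\bd\ne\bzero$, then $j<p$ and
\[
V_{j+1}T_{j+1}^{-1}V_{j+1}\T=VT^{-1}V\T+\frac{\bd\bd\T}{\bd\T S\bd}.
\]
Taking traces gives $\tau_{j+1}-\tau=\|\bd\|^2/\|\bd\|_R^2$. It remains to show that $\bd\neq\bzero$ and to bound this quotient.

For $j\ge1$, the polynomial $\det(I-\lambda T^{-1})$ has the form $1-\tau\lambda+\lambda^2\psi(\lambda)$, where $\deg\psi\le j-2$. By the Cayley--Hamilton theorem, $T^{-1}=\tau I-T\psi(T)$. Since $VT^i\be_1=S^i\bv_1$ for $i<j$, and $S\psi(S)\bv_1\in S\V_j$, we obtain
\[
\beta PVT^{-1}\be_1=\tau\bd .
\]
Let $\bw=\bb-VT^{-1}V\T S\bb$. Then $V\T S\bw=\bzero$, so $\bw=P\bw$. Using $S\bb=\beta\bv_1-\bff$, we find
\[
\bw=\br-\tau\bd+PVT^{-1}V\T\bff,\qquad R\bw=PS\bb=\bd-P\bff .
\]
As $\|T^{-1}\|\le\tau$, the vectors $\br'=(I+\tau R)\bw$ and $\bd'=R\bw$ satisfy
\[
\|\br'-\br\|\le2\tau\varphi\le\eta/50,\qquad\|\bd'-\bd\|\le\varphi .
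\]
In particular, $\|\br'\|\le1.02$ and $\|\br'\|_R\ge0.97\eta$.

Let $\mu_i=\bw\T R^i\bw$. These numbers are positive, since $\|\br'\|_R>0$. By the Cauchy--Schwarz inequality, $\mu_1/\mu_0\le\mu_2/\mu_1\le\mu_3/\mu_2$. Hence
\[
\|\br'\|_R^2=\mu_1+2\tau\mu_2+\tau^2\mu_3\le\frac{\mu_3}{\mu_2}(\mu_0+2\tau\mu_1+\tau^2\mu_2)=\frac{\mu_3}{\mu_2}\|\br'\|^2 .
\]
Since $\mu_2=\|\bd'\|^2$ and $\mu_3=\|\bd'\|_R^2$, this says that
\begin{equation}\label{rayleigh}
\frac{\|\bd'\|}{\|\bd'\|_R}\le\frac{\|\br'\|}{\|\br'\|_R}\le\frac{1.06}\eta .
\end{equation}

To pass from $\bd'$ to $\bd$, we need a lower bound on $\mu_3$. The triangle inequality gives $\sqrt{\mu_1}+\tau\sqrt{\mu_3}\ge0.97\eta$. If $\tau\sqrt{\mu_3}\ge0.48\eta$, then $\sqrt{\mu_3}\ge0.48\eta/\Lambda$. Otherwise $\sqrt{\mu_1}\ge0.49\eta$, and $\mu_0\le\|\br'\|^2$ gives
\[
\sqrt{\mu_3}\ge\frac{\mu_1^{3/2}}{\mu_0}\ge\frac{(0.49\eta)^3}{1.02^2}\ge\frac{\eta^3}{10}.
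\]
In both cases $\|\bd'\|_R\ge\eta/(10\Lambda)\ge10\varphi$. Consequently,
\[
\|\bd\|_R\ge0.85\|\bd'\|_R>0,\qquad\|\bd\|\le\frac{1.16}\eta\|\bd'\|_R .
\]
The lemma follows because $(1.16/0.85)^2<2$.
\end{proof}

The second lemma shows that $s_j$ cannot stay large for long.

\begin{lemma}\label{decay}
Let $0<\eta\le1$, $\varphi\le\eta^2/100$ and $k_0=\lceil3\eta^{-2}\rceil$. If $2k_0\le p$, then $s_j<\eta$ for some $j\le2k_0$.
\end{lemma}

\begin{proof}
Let $j<p$. Both $S(\bb-\br_j)$ and $\bv_1-(I-S/2)^{j+1}\bv_1$ lie in $S\V_{j+1}$, so they are orthogonal to $\br_{j+1}$. Thus
\[
\br_{j+1}\T S\br_j=\br_{j+1}\T(\beta\bv_1-\bff)\le\|(I-S/2)^{j+1}(S\bb+\bff)\|+\varphi\le\frac1{j+1}+2\varphi,
\]
where we used $\lambda(1-\lambda/2)^{j+1}\le1/(j+1)$ on $[0,2]$. The spaces $S\V_j$ are nested, so $\|\br_j-\br_{j+1}\|^2=\|\br_j\|^2-\|\br_{j+1}\|^2$. Therefore
\begin{align*}
s_j^2+s_{j+1}^2&=(\br_j-\br_{j+1})\T S(\br_j-\br_{j+1})+2\br_{j+1}\T S\br_j\\
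&\le2\bigl(\|\br_j\|^2-\|\br_{j+1}\|^2\bigr)+\frac2{j+1}+4\varphi .
\end{align*}
Summing over $k_0\le j<2k_0$ and dividing by $2k_0$ gives
\[
\min_{j\le2k_0}s_j^2\le\frac2{k_0}+2\varphi<\eta^2 .\qedhere
\]
\end{proof}
\end{appendices}

\end{document}
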